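\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE High-Dimensional Quantile Regression\\ under Pure Differential Privacy:\\[.25em]
The Communication Cost of a Trusted Central Machine}\\[1em]
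Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a common design for private distributed estimation, local machines upload exact gradients to a trusted central machine, which broadcasts privatized iterates. We ask whether this design can match a curator who holds all the records. Consider $s$-sparse quantile regression in dimension $p$, with $N=mn$ records on $m$ machines. We prove that every interactive protocol that uploads $B\ge mp$ bits and returns an $\epsilon$-differentially private estimate has squared error at least
\[
\min\Big\{1,\ \frac sN+\frac{s^2}{N^2\epsilon^2}+\frac{s^2}{N\epsilon\,(n+B/p)}\Big\},
\]
up to logarithmic factors. The last term disappears if either constraint is removed, or if pure privacy is relaxed to approximate privacy. Thus two constraints that are free separately can have a polynomial cost together. The bound needs no computational assumption and already holds for Gaussian mean estimation. We attain it, up to logarithmic factors, for all $s$ and $\epsilon\le1$ when $B\ge np$, and for all $n$ in the dense problem with fixed $\epsilon$. The main protocol is an exponential mechanism whose scores have small sensitivity only on average over a random compression of each record.

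\medskip\noindent\textbf{Keywords}: Pure differential privacy, quantile regression, communication complexity, minimax rate, exponential mechanism, lautum information.
\end{abstract}

\section{Introduction}

Sensitive records are often spread over many sites, and the network cannot carry all of them to one place. An estimator for such data must limit both what it reveals and what it transmits. Shen, Wang, Wang and Yan \cite{shen} address both constraints for sparse quantile regression, using the trusted-machine design of \cite{znz}. Each local machine uploads one exact gradient per round. A trusted central machine averages the gradients, applies noisy hard thresholding, and broadcasts the result. Under $(\epsilon,\delta)$-differential privacy (DP), they report a squared error of order
\begin{equation}\label{eq:approx}
\frac sN+\frac{s^2\log(1/\delta)}{N^2\epsilon^2}
\end{equation}
up to logarithmic factors, where $s$ is the sparsity and $N$ the total sample size.

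Apart from the factor $\log(1/\delta)$, this is the rate of a curator who sees every record. That factor looks like a technicality, since a curator can take $\delta=0$ in sparse regression at essentially no cost \cite{auz}. One might conclude that privacy and communication can be handled separately once the central machine is trusted. We show that they cannot, by studying three questions:
\begin{itemize}
\item \textit{Can a few gradients per machine match a curator under pure privacy?}
\item \textit{If not, what is the smallest error attainable with a given number of bits?}
\item \textit{How much bandwidth is needed before trusting the central machine helps?}
\end{itemize}

\subsection{Literature Review}

\noindent\textbf{Private sparse estimation.}
The peeling algorithm \cite{dsz} underlies the rate \eqref{eq:approx} in centralized \cite{cwz} and distributed \cite{znz,shen} problems. It relies on advanced composition, and its privacy term grows to $s^3/(N\epsilon)^2$ when $\delta=0$. Optimal pure-DP estimators instead apply the exponential mechanism \cite{mt} to robust scores \cite{hkm,auz}, which are computed from individual records. Georgiev and Hopkins \cite{gh} obtain conditional computational lower bounds for pure-DP estimators with very small failure probability; see \cite{structured} for recent polynomial-time algorithms. These pure-DP results concern a single curator.

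\smallskip\noindent\textbf{Estimation under communication constraints.}
Without privacy, information-contraction arguments show that about $mp$ bits govern Gaussian mean estimation on $m$ machines in dimension $p$ \cite{zdjw,shamir,bgmnw}. Above that budget each machine can send its sample mean, which is sufficient for the parameter, so these bounds give nothing further. Our results lie entirely above that budget.

\smallskip\noindent\textbf{Privacy together with other constraints.}
Under local privacy, the error in mean and frequency estimation is set by the more stringent of the privacy and communication constraints \cite{cko}, and efficient local randomizers can be compressed with little loss \cite{ft}. For a trusted server, \cite{csok} gives optimal trade-offs under approximate privacy with one record per client. Privacy is also known to increase the memory needed for certain streaming tasks, under cryptographic assumptions \cite{dswz} or at the user level \cite{elm}. We are not aware of an earlier estimation problem with a trusted server in which privacy and communication are free separately but polynomially costly together.

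\subsection{Our Contributions}

Let each of $m$ machines hold $n$ records, and let $B$ be the total number of uploaded bits. Define
\begin{equation}\label{eq:psi}
\Psi(B)=\underbrace{\frac sN}_{\text{sampling error}}
+\underbrace{\frac{s^2}{N^2\epsilon^2}}_{\text{privacy error}}
+\underbrace{\frac{s^2}{N\epsilon\,(n+B/p)}}_{\text{joint cost}} .
\end{equation}
Roughly, $n+B/p$ is the number of records that can be gathered in one place. The following summary ignores logarithmic factors.

\begin{enumerate}
\item \textbf{An unconditional lower bound.} No pure-DP protocol has squared error below $\min\{1,\Psi(B)\}$, for Gaussian means or for quantile regression (Theorems~\ref{thm:mean} and~\ref{thm:lower}). The protocol may use any number of rounds, unlimited computation and unlimited downloads. Only its final estimate must be private.

\item \textbf{Matching protocols.} We attain this bound for all $s$ and $\epsilon$ when $B\ge np$ (Theorem~\ref{thm:trusted}). In the dense problem with fixed $\epsilon$ we also attain it when $B<np$, and there the protocol trusts no one (Theorem~\ref{thm:local}).

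\item \textbf{The number of bits needed to match a curator.} For fixed $\epsilon$ and $m,n\ll s\ll N$, pure privacy requires about $sp$ bits, and that many suffice (Corollary~\ref{cor:bits}). Approximate privacy requires only $mp$. Table~\ref{tab} shows the resulting errors.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Minimax squared error up to logarithmic factors, for $\epsilon=1$ and $n\le m\le s\le N$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Unlimited uploads & Polylogarithmically many gradients per machine\\
\midrule
No privacy & $s/N$ & $s/N$\\
$\delta=N^{-2}$ & $s/N$ & $s/N$\\
$\delta=0$ & $s/N$ & $(s/N)\cdot(s/m)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization and Notation}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:upper} gives the protocols, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:rates} the minimax rates. Section~\ref{sec:conc} states what remains open. The longer proofs are in the appendices.

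\medskip\noindent{\sc Notation}: Put $\ell=1+\log(Np)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm of a variable that need not be centered. The map $\clip_c$ projects each coordinate onto $[-c,c]$. The standard Gaussian measure in any dimension is $\gamma$, and its density on $\R$ is $\phi$. The positive constants $c,C$ may change between lines and depend only on the model constants $\tau$ and $K$ below. Throughout, $1\le s\le p$ and $0<\epsilon\le1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

\begin{definition}[\cite{dmns,dr}]
A randomized map $M$ is $(\epsilon,\delta)$-DP if $\PP(M(D)\in E)\le e^\epsilon\PP(M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called pure.
\end{definition}

Iterating the definition gives group privacy. If $D$ and $D'$ differ in at most $g$ of their $N$ records, then
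\begin{equation}\label{eq:group}
\PP(M(D)\in E)\le e^{g\epsilon}\{\PP(M(D')\in E)+N\delta\}.
\end{equation}

\subsection{Quantile Regression Model}

The records are independent copies of $(X,Y)\in\R^p\times\R$, where $X$ may include an intercept. For a fixed $\tau\in(0,1)$,
\[
Y=X^\top\beta^*+e,\qquad \PP(e\le0\mid X)=\tau .
\]
With the check loss $\rho_\tau(x)=x\{\tau-\I(x\le0)\}$ of \cite{kb}, the excess risk and its gradient are
\[
\cQ(\beta)=\E\{\rho_\tau(Y-X^\top\beta)-\rho_\tau(e)\},\qquad
\nabla\cQ(\beta)=\E\big[X\{\I(Y\le X^\top\beta)-\tau\}\big].
\]

\subsection{Distributed Protocols}

Each of $m$ local machines holds $n$ records, and $N=mn$. A central machine decides who speaks next and when to stop. It may use random coins and send messages of any length. A local machine replies with a self-delimiting bit string, computed from its records, its own coins and the messages it has received. The central machine then outputs the estimate. The protocol has \emph{budget} $B$ if, for every dataset, the expected total length of the replies is at most $B$.

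\begin{definition}
A protocol is \emph{$(\epsilon,\delta)$-output-private} if its estimate is $(\epsilon,\delta)$-DP. It is \emph{$(\epsilon,\delta)$-broadcast-private} if the messages of the central machine and the estimate are jointly $(\epsilon,\delta)$-DP in the records of each local machine, for all fixed values of the other local machines' coins.
\end{definition}

Broadcast privacy is the requirement of \cite{znz,shen}, with the local machines allowed to collude. Our protocols satisfy it. Our lower bounds assume only output privacy, which is weaker.

\section{Differentially Private Estimation}\label{sec:upper}

All our protocols share the descent scheme in Algorithm~\ref{alg:outer}. Call a set $J$ of coordinates \emph{admissible} at round $t$ if it contains $\supp(\beta_t)$ and has $\min\{p,\|\beta_t\|_0+s\}$ elements. For each admissible $J$, fix a $1/2$-net of the unit sphere of $\R^J$ with at most $5^{|J|}$ points. Let $\cU_t$ be the union of these nets. The number of rounds and the step sizes are deterministic and are given in Appendix~\ref{app:outer}.

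\begin{algorithm}[ht]
\caption{Distributed Private Descent.}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Number of rounds $T\le T_0=\lceil C\ell\rceil$ and step sizes $\eta_0,\dots,\eta_{T-1}$.
\STATE Fix $T_0$ disjoint batches of $N'=\lfloor N/T_0\rfloor$ record indices, and set $\beta_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE For each record $i$ in batch $t$, its machine computes $g_i=X_i\{\I(Y_i\le X_i^\top\beta_t)-\tau\}$.
\STATE \textbf{Direction step:} using fresh coins, privately choose a unit vector $u_t$ that is supported on an admissible set and aligned with $\sum_ig_i$.
\STATE The central machine broadcasts $\beta_{t+1}=\beta_t-\eta_tu_t$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\beta=\beta_T$.
\end{algorithmic}
\end{algorithm}

\subsection{An Exponential Mechanism with Random Scores}

A curator could perform the direction step with the score $\sum_i\clip_b\ip u{g_i}$. A central machine that receives gradient sums knows only $\sum_i\ip u{g_i}$, whose sensitivity is larger by a factor of about $\sqrt s$. We will estimate the difference between the two scores from small random sketches of the records. Any realized sketch is inaccurate in some directions $u$. The next lemma shows that accuracy on average, in each fixed direction, is enough for pure privacy.

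\begin{lemma}\label{lem:rem}
Let $\cU$ be finite, and let each record $i$ independently generate a random function $W_i:\cU\to\R$. Suppose that $\E e^{\pm2W_i(u)}\le e^{\epsilon/2}$ for every $u$ and every value of the record. Draw $\widehat u$ with probability proportional to $\exp\{\sum_iW_i(u)\}$. Then $\widehat u$ is $(\epsilon,0)$-DP in record $i$, even conditionally on all $W_{i'}$ with $i'\ne i$.
\end{lemma}

\begin{proof}
Condition on the other functions, and let $\pi(u)\propto\exp\{\sum_{i'\ne i}W_{i'}(u)\}$ be a probability vector. Then $\PP(\widehat u=u)=\pi(u)\,\E V^{-1}$, where $V=\sum_{u'}\pi(u')e^{W_i(u')-W_i(u)}$. Two applications of Jensen's inequality give
\[
(\E V)^{-1}\le\E V^{-1}\le\sum_{u'}\pi(u')\,\E e^{W_i(u)-W_i(u')}.
\]
By Cauchy--Schwarz, $\E e^{W_i(u)-W_i(u')}\le e^{\epsilon/2}$ for all $u,u'$. Hence $\PP(\widehat u=u)/\pi(u)\in[e^{-\epsilon/2},e^{\epsilon/2}]$, and $\pi$ does not depend on record $i$.
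\end{proof}

\subsection{Estimation with a Trusted Central Machine}

We use Kashin's representation \cite{kashin,lv}, which was applied to private compression in \cite{cko}. It states that there is a matrix $U\in\R^{p\times2p}$ with $UU^\top=I$ such that every unit vector $u$ equals $U\alpha(u)$ for some $\alpha(u)$ with $\|\alpha(u)\|_\infty\le C/\sqrt p$. Here $C$ is an absolute constant.

Let $w_i$ be $\clip_{C\sqrt\ell}(U^\top g_i)$, rounded toward zero to multiples of $1/(Np)$, and put $L_i(u)=\ip{\alpha(u)}{w_i}$. For real $d>0$, a \emph{sketch of size $d$} consists of $\lfloor d\rfloor$ independent uniform indices $j\le2p$ together with the entries $w_{ij}$. It estimates $L_i(u)$ by the average $\widetilde L(u)$ of the numbers $2p\,\alpha_j(u)w_{ij}$. If $d<1$, nothing is sent and $\widetilde L(u)=0$. These numbers and $L_i(u)$ are bounded by $C\sqrt{\ell p}$. Hence, by Hoeffding's inequality when $d\ge1$, every record and every unit vector $u$ satisfy
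\begin{equation}\label{eq:sketch}
\|\widetilde L(u)-L_i(u)\|_{\psi_2}\le C\sqrt{\ell p/d}.
\end{equation}

To get the right dependence on $\epsilon$, we combine frequent coarse sketches with rare fine ones, as in randomized multilevel Monte Carlo \cite{rg}. Put $R=\lfloor\log_4(1/\epsilon)\rfloor$ and, for $0\le r\le R$,
\begin{equation}\label{eq:par}
d_r=4^{-r}\min\Big\{p,\frac{cB}{N\epsilon\ell^2}\Big\},\qquad
b_r=C\ell\sqrt{p/d_r},\qquad
\lambda=\frac{c\,\epsilon}{(R+1)b_0}.
\end{equation}
Let $G_r(x)=x\,\I(|x|>b_r)$.

\begin{algorithm}[ht]
\caption{Direction Step with Sketched Corrections.}\label{alg:dir}
\begin{algorithmic}[1]
\STATE Each machine uploads the sum of its vectors $w_i$.
\FOR{each record $i$ of the batch, independently}
\STATE Upload a sketch of size $d_R$, with estimate $\widetilde L_{i,R}$.
\STATE For $r<R$, draw $I_{i,r}\sim\mathrm{Bernoulli}(4^{r-R})$. If $I_{i,r}=1$, upload fresh sketches of sizes $d_r$ and $d_{r+1}$, with estimates $\widetilde L_{i,r}$ and $\widetilde L'_{i,r+1}$.
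\ENDFOR
\STATE The central machine forms the corrections
\[
A_i(u)=G_R(\widetilde L_{i,R}(u))+\sum_{r<R}4^{R-r}I_{i,r}\big\{G_r(\widetilde L_{i,r}(u))-G_{r+1}(\widetilde L'_{i,r+1}(u))\big\}.
\]
\STATE \textbf{Output:} $u_t\in\cU_t$, drawn with probability proportional to $\exp[\lambda\sum_i\{L_i(u)-A_i(u)\}]$.
\end{algorithmic}
\end{algorithm}

For a typical record and a fixed direction, the correction is zero, so the accuracy comes from the exact sums. For a record with a large projection on $u$, the correction cancels that projection on average, which gives privacy.

Privacy will hold for arbitrary datasets. For accuracy we use three assumptions, where $K$ is a fixed constant that is sufficiently large in terms of $\tau$.

\begin{assumption}\label{a1}
$\|\beta^*\|_0\le s$ and $\|\beta^*\|\le K$.
\end{assumption}
\begin{assumption}\label{a2}
For every unit vector $v$, $\|X^\top v\|_{\psi_2}\le K$ and $\E(X^\top v)^2\ge1/K$.
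\end{assumption}
\begin{assumption}\label{a3}
Given $X$, the error $e$ has a density that is $K$-Lipschitz, at most $K$ everywhere, and at least $1/K$ at zero.
\end{assumption}

The errors may be heteroscedastic and need not have moments. No initial estimator is required, and $s=p$ is allowed. The \emph{risk} of a protocol is the smallest $x$ such that $\PP(\|\widehat\beta-\beta^*\|^2\le x)\ge0.9$ for every distribution satisfying Assumptions~\ref{a1}--\ref{a3}.

\begin{theorem}\label{thm:trusted}
Let $B\ge Cmp\ell^2$. Algorithms~\ref{alg:outer} and~\ref{alg:dir} form an $(\epsilon,0)$-broadcast-private protocol with budget $B$, $O(\ell)$ rounds, and risk at most
\[
C\ell^{10}\Big(\frac sN+\frac{s^2}{N^2\epsilon^2}+\frac{s^2p}{N\epsilon B}\Big).
\]
\end{theorem}

\subsection{Estimation without Trust, and with Approximate Privacy}

A machine with many records can privatize its own gradient sum. Let it draw $y\in\R^p$ from the density proportional to
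\begin{equation}\label{eq:local}
\exp\Big\{-\frac{\|y\|^2}{2\sigma^2}+\sum_i\clip_{\epsilon/4}\Big(\frac{\ip y{g_i}}{\sigma^2}\Big)\Big\},
\qquad \sigma^2=\frac{C\ell(n+p+\ell)}{\epsilon^2},
\end{equation}
where the sum runs over its records in the batch. This is an exponential mechanism with bounded directional scores, as in \cite{djw,hkm}. Each machine uploads a rounded copy of $y$. The central machine chooses the $u_t\in\cU_t$ with the largest inner product with the sum of the uploads.

\begin{theorem}\label{thm:local}
With this direction step, Algorithm~\ref{alg:outer} has budget $Cmp\ell^2$ and risk at most
\[
C\ell^5\,\frac{s}{N\epsilon^2}\Big(1+\frac pn\Big).
\]
It is $(\epsilon,0)$-broadcast-private, and remains so if every upload is published.
\end{theorem}

For comparison, the next result gives the rate \eqref{eq:approx} under our assumptions. Its method is that of \cite{dsz,cwz,shen}.

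\begin{proposition}\label{prop:approx}
For $0<\delta\le1/2$, some $(\epsilon,\delta)$-broadcast-private protocol has budget $Cmp\ell^2$ and risk at most $C\ell^7$ times \eqref{eq:approx}.
\end{proposition}

\section{Lower Bounds for Interactive Protocols}\label{sec:lower}

In this section we show that the extra term in Theorem~\ref{thm:trusted} cannot be removed. Let $s_0$ be a sufficiently large absolute constant, and assume
\begin{equation}\label{eq:range}
s\ge s_0,\qquad B\ge mp,\qquad 0\le\delta\le e^{-s}/N .
\end{equation}

\begin{theorem}\label{thm:mean}
Assume \eqref{eq:range}, and let the records be independent $\mathcal N(\mu,I_p)$ vectors. Suppose that an $(\epsilon,\delta)$-output-private protocol with budget $B$ satisfies $\PP(\|\widehat\mu-\mu\|^2\le x)\ge0.8$ whenever $\|\mu\|_0\le s$ and $\|\mu\|\le1$. Then $x\ge c\,\ell^{-1}\min\{1,\Psi(B)\}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
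Assume \eqref{eq:range}. Every $(\epsilon,\delta)$-output-private protocol for quantile regression with budget $B$ has risk at least $c\,\ell^{-2}\min\{1,\Psi(B)\}$.
\end{theorem}

The proof compares the true model, with mean $av$, to an altered one. In the altered model most records have mean $a(v+z)$, where $z$ is an independent copy of the random sparse vector $v$. A few exceptional records on each machine cancel the shift $az$. Similar cancellations appear in hard instances for robust estimation \cite{dks,bb}.

The ordinary records reveal essentially only $v+z$, from which $v$ can be guessed with probability $e^{-cs}$. There are at most a small multiple of $s/\epsilon$ exceptional records. By group privacy, as in packing arguments \cite{ht}, a private protocol therefore recovers $v$ in the altered model with exponentially small probability. If it recovers $v$ in the true model, its two transcript laws must be at Kullback--Leibler divergence of order $s$.

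It remains to show that such a divergence costs many bits. The divergence is an expectation under the true model, where the transcript is independent of $z$. The same direction is used in \cite{shamir}, and its average over $z$ is akin to the lautum information of \cite{pv}. We bound it by the following inequality, which is related to reverse hypercontractivity \cite{mos}. Its constant becomes proportional to $s/p$ when $z$ is sparse.

\begin{lemma}\label{lem:lautum}
Let $z_1,\dots,z_p$ be i.i.d.\ on a finite set. For each value $i$ in that set, let $H_i:\R\to[-1/4,1/4]$ satisfy $\int H_i\,d\gamma=0$, and suppose $\E H_{z_1}(x)=0$ for all $x$. Then every probability measure $\nu$ on $\R^p$ satisfies
\[
-\E_z\log\int\prod_{j=1}^p\{1+H_{z_j}(x_j)\}\,\nu(dx)\ \le\ 3\,\E\|H_{z_1}\|_\infty^2\ \KL(\nu\,\|\,\gamma).
\]
\end{lemma}

\begin{proof}
Let $\nu_j$ be the conditional law of $x_j$ given $x_{<j}$ under $\nu$, and put $\Delta_j=\int H_{z_j}\,d\nu_j$. Define a probability measure $\nu^z$ by the successive conditional laws $(1+H_{z_j}-\Delta_j)\nu_j$. Changing measure to $\nu^z$ and applying Jensen's inequality gives
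\[
-\log\int\prod_j(1+H_{z_j})\,d\nu\le\sum_j\E_{\nu^z}\log\frac{1+H_{z_j}(x_j)-\Delta_j}{1+H_{z_j}(x_j)} .
\]
Since $\log(1+y)\le y$, the conditional expectation of the $j$th logarithm given $x_{<j}$ is at most
\[
\int(1+H_{z_j}-\Delta_j)\frac{-\Delta_j}{1+H_{z_j}}\,d\nu_j\le-\Delta_j+\tfrac43\Delta_j^2 .
\]
Now draw $z$, and then draw $x$ from $\nu^z$. For fixed $x$, the factors $1+H_{z_j}(x_j)-\Delta_j$ are independent and have mean one over $z$. Therefore $x_{<j}$ has the same law as under $\nu$, and it is independent of $z_j$. It follows that $\E\Delta_j=0$. Pinsker's inequality gives $\Delta_j^2\le2\|H_{z_j}\|_\infty^2\KL(\nu_j\|\gamma)$. Summing over $j$ and using the chain rule $\sum_j\E_\nu\KL(\nu_j\|\gamma)=\KL(\nu\|\gamma)$ proves the claim.
\end{proof}

\section{Minimax Rates and Communication Thresholds}\label{sec:rates}

\begin{corollary}\label{cor:rate}
Let $s\ge s_0$, $B\ge Cmp\ell^2$ and $\delta=0$. Suppose that either
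\[
\text{(i) } B\ge np,\qquad\text{or}\qquad\text{(ii) } s/p\text{ and }\epsilon\text{ are bounded below by positive constants}.
\]
Then the minimax risk is $\min\{1,\Psi(B)\}$ up to constants and powers of $\ell$, under both output privacy and broadcast privacy.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. In case (i), apply Theorem~\ref{thm:trusted} and $p/B\le2/(n+B/p)$. In case (ii), take the better of Theorems~\ref{thm:trusted} and~\ref{thm:local}, and use $\min\{p/B,1/n\}\le2/(n+B/p)$.
\end{proof}

Case (i) covers every budget in the corollary when $m\ge n$. For example, let $\epsilon=1$, $m=n$ and $B\asymp mp\ell^2$. Up to logarithmic factors, constant accuracy then needs $s^{4/3}$ records. Only $s$ records are needed if either constraint is removed. In case (ii) with $B\le np$, the protocol of Theorem~\ref{thm:local} is already optimal, so trusting the central machine gains at most logarithmic factors.

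Next, let $\Psi_\infty=s/N+s^2/(N\epsilon)^2$ be the curator's rate, and put $N_*=\min\{s/\epsilon,N\epsilon\}$.

\begin{corollary}\label{cor:bits}
Let $s\ge s_0$ and $\delta=0$. A budget of $Cp(m\ell^2+N_*)$ suffices for risk $C\ell^{10}\Psi_\infty$ under broadcast privacy. Conversely, if an output-private protocol with budget $B\ge mp$ has risk at most $F\Psi_\infty$, where $F\Psi_\infty<c\ell^{-2}$, then
\[
n+B/p\ \ge\ \frac{c\,N_*}{F\ell^2}.
\]
\end{corollary}

\begin{proof}
We have $\Psi_\infty\asymp s^2/(N\epsilon N_*)$, so $\Psi(B)\asymp\Psi_\infty\{1+N_*/(n+B/p)\}$. Apply Theorems~\ref{thm:trusted} and~\ref{thm:lower}.
\end{proof}

\begin{remark}
Unless one machine already holds about $N_*$ records, matching the curator costs as many bits as uploading $N_*$ raw records. For fixed $\epsilon$, many machines, and $N$ within logarithmic factors of $s$, this is nearly the whole dataset. By Proposition~\ref{prop:approx}, a polynomially small $\delta$ reduces the cost to a few gradients per machine. A positive $\delta$ is therefore essential to the communication efficiency of the design in \cite{znz,shen} when $s$ is large.
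\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}

Under pure privacy, a trusted central machine with limited bandwidth is weaker than a curator. A Gaussian sample mean contains all the information about the parameter, but an optimal private estimator also needs to know how individual records contribute to it. Corollary~\ref{cor:bits} gives the number of bits this takes.

Three questions remain open. First, when $B\ll np$, our bounds can differ polynomially if $s\ll p$ or $\epsilon\to0$, and the two notions of privacy may have different rates there. Second, we have not determined the rate for $\delta$ between $e^{-s}/N$ and inverse polynomials in $N$. Third, our pure-DP protocols search exponentially large nets, and we make no claim about running time. The logarithmic factors have not been optimized.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

If $\epsilon<1/N$ or $N\le C\ell$, the estimate $\widehat\beta=0$ satisfies all the claimed bounds, so we take $T=0$. Assume otherwise. Then $N'\asymp N/\ell$ and $R+1\le C\ell$.

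\subsection{The Descent Scheme}\label{app:outer}

By Assumptions~\ref{a2} and~\ref{a3}, $\cQ$ is convex and $\nabla^2\cQ\preceq\Lambda I$ for a constant $\Lambda\ge1$. In particular, $\cQ(0)\le\varrho_0^2:=\Lambda K^2/2$. The conditional density of $e$ is at least $1/(2K)$ on $[-1/(2K^2),1/(2K^2)]$. Therefore
\[
\cQ(\beta^*+v)=\E\int_0^{X^\top v}\{\PP(e\le y\mid X)-\tau\}\,dy
\ge c\,\E\min\{(X^\top v)^2,|X^\top v|\}\ge c\min\{\|v\|^2,\|v\|\},
\]
where the last step uses the Paley--Zygmund inequality. So there is a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:growth}
\|\beta-\beta^*\|\le\kappa\sqrt{\cQ(\beta)}\qquad\text{whenever }\cQ(\beta)\le\varrho_0^2 .
\end{equation}

Call a direction step \emph{$\omega$-accurate} if
\[
\ip{u_t}{\nabla\cQ(\beta_t)}\ge\max_{u\in\cU_t}\ip u{\nabla\cQ(\beta_t)}-\omega .
\]
Given $\omega\ge N^{-1/2}$, set $\vartheta=1/(8\kappa^2\Lambda)$, $\varrho_t^2=(1-\vartheta/2)^t\varrho_0^2$ and $\eta_t=2\kappa\vartheta\varrho_t$. Let $T$ be the first $t$ with $\varrho_t<8\kappa\omega$. Then $T\le T_0$ for a suitable constant in $T_0$.

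\begin{lemma}\label{lem:descent}
If all $T$ steps are $\omega$-accurate, then $\|\beta_T-\beta^*\|\le8\kappa^2\omega$.
\end{lemma}

\begin{proof}
We show by induction that $\cQ(\beta_t)\le\varrho_t^2$. Some admissible $J$ contains $\supp(\beta_t-\beta^*)$, and convexity gives $\ip{\nabla\cQ(\beta_t)}{\beta_t-\beta^*}\ge\cQ(\beta_t)$. By the net property and \eqref{eq:growth},
\[
\max_{u\in\cU_t}\ip u{\nabla\cQ(\beta_t)}\ge\tfrac12\|\nabla\cQ(\beta_t)_J\|\ge\frac{\sqrt{\cQ(\beta_t)}}{2\kappa}\ge\frac{\cQ(\beta_t)}{2\kappa\varrho_t}.
\]
Smoothness now gives $\cQ(\beta_{t+1})\le(1-\vartheta)\cQ(\beta_t)+\eta_t\omega+\Lambda\eta_t^2/2$. For $t<T$, each of the last two terms is at most $\vartheta\varrho_t^2/4$, which completes the induction. Apply \eqref{eq:growth} at $t=T$.
\end{proof}

Each record is used in only one round. Hence it suffices to prove privacy for one direction step, given the earlier broadcasts. For accuracy, it suffices that each step is $\omega$-accurate with conditional probability at least $1-Ce^{-2\ell}$. We say \emph{with high probability} for this bound.

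Given $\beta_t$, the $g_i$ are i.i.d.\ with mean $\nabla\cQ(\beta_t)$, and $\|\ip u{g_i}\|_{\psi_2}\le K$ for unit $u$. Since $\|\beta_t\|_0\le ts$, we have $\log|\cU_t|\le Cs\ell$. Thus the batch average $\bar g$ satisfies, with high probability,
\begin{equation}\label{eq:stat}
\max_{u\in\cU_t}|\ip u{\bar g-\nabla\cQ(\beta_t)}|\le C\sqrt{s\ell/N'} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:trusted}}

\noindent\textbf{Communication.} Each coordinate of an uploaded sum takes $O(\ell)$ bits, so all the sums take $Cmp\ell^2\le B/2$ bits. The expected number of sketch entries per record is at most
\[
d_R+\sum_{r<R}4^{r-R}(d_r+d_{r+1})\le2(R+1)4^{-R}d_0\le8(R+1)\epsilon d_0 .
\]
Each entry takes $O(\ell)$ bits, including labels that identify its sketch. The expected total is at most $CN\epsilon\ell^2d_0\le B/2$.

\medskip\noindent\textbf{Privacy.} Fix an arbitrary record and a direction $u$, and drop both from the notation. We check Lemma~\ref{lem:rem} for $W=\lambda(L-A)$. Regard all the sketches as drawn, whether or not they are sent. Put $E_r=L-G_r(\widetilde L_r)$ and $E'_r=L-G_r(\widetilde L'_r)$. Since $|E_r|\le|L-\widetilde L_r|+b_r$, the bound \eqref{eq:sketch} gives $\|E_r\|_{\psi_2}\le Cb_r$, and $E_r'$ has the same law as $E_r$. Write
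\[
L-A=\sum_{r=0}^R4^{R-r}I_rD_r,\qquad D_r=E_r-E'_{r+1}\ \ (r<R),\qquad D_R=E_R,\qquad I_R=1 .
\]
The summands are independent, $\|D_r\|_{\psi_2}\le Cb_r$, and $\sum_r\E D_r=\E E_0$.

If $|\theta|b_r\le1$, the inequality $e^y\le1+y+y^2e^{|y|}$ gives $\E e^{\theta D_r}\le1+\theta\E D_r+C\theta^2b_r^2$. Take $\theta=\pm2\lambda4^{R-r}$. This is allowed, because $b_r=2^rb_0$ and $4^R\le1/\epsilon$ imply $|\theta|b_r\le2\lambda b_0/\epsilon\le1$. Then
\[
\E e^{\theta I_rD_r}=1+4^{r-R}(\E e^{\theta D_r}-1)\le\exp\{\pm2\lambda\E D_r+C\lambda^24^Rb_0^2\}.
\]
Multiplying over $r$ gives
\[
\log\E e^{\pm2W}\le C\lambda b_0+C(R+1)\lambda^2b_0^2/\epsilon\le\epsilon/2,
\]
provided the constant in $\lambda$ is small. Lemma~\ref{lem:rem} now gives broadcast privacy.

\medskip\noindent\textbf{Accuracy.} Let $\mathcal E_i$ be the event that $U^\top g_i$ is unchanged by clipping. The columns of $U$ have norm at most one, so all the $\mathcal E_i$ hold with high probability. On $\mathcal E_i$, only rounding separates $L_i(u)$ from $\ip u{g_i}$, and they differ by at most $C/N$.

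Fix $u$ and let $Z_i=\lambda|A_i(u)|\,\I(\mathcal E_i)$. The correction vanishes if $|L_i(u)|\le b_0/2$ and every sketch of size $d_r$ has error at most $b_r/2$. Note that $b_0\ge C\ell$. By \eqref{eq:sketch}, a large constant in $b_r$ therefore ensures $\PP(Z_i\ne0)\le N^{-4}$, where the probability is over the record and its sketches. Also $Z_i\le|W_i(u)|+|\ip u{g_i}|+C$, because $\lambda\le1$. H\"older's inequality gives
\[
\E e^{Z_i}\le1+C\big(\E e^{2|W_i(u)|}\big)^{1/2}\big(\E e^{4|\ip u{g_i}|}\big)^{1/4}\,\PP(Z_i\ne0)^{1/4}\le1+C/N .
\]
Hence $\E\exp(\sum_iZ_i)\le e^C$. By Markov's inequality and a union bound, with high probability
\[
\max_{u\in\cU_t}\lambda\sum_i|A_i(u)|\le Cs\ell .
\]
The sampled direction has $\sum_iW_i(u_t)\ge\max_u\sum_iW_i(u)-\log|\cU_t|-2\ell$ with probability at least $1-e^{-2\ell}$. Together with \eqref{eq:stat}, this shows that the step is $\omega$-accurate for
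\[
\omega=C\sqrt{\frac{s\ell}{N'}}+\frac{Cs\ell}{\lambda N'},\qquad
\omega^2\le\frac{Cs\ell^2}N+\frac{Cs^2\ell^8}{N^2\epsilon^2}\Big(1+\frac{N\epsilon p\ell^2}B\Big).
\]
Lemma~\ref{lem:descent} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Changing one record changes the exponent in \eqref{eq:local} by at most $\epsilon/2$, so $y$ is $(\epsilon,0)$-DP. For accuracy we show that $y$ is nearly $\mathcal N(S,\sigma^2I)$, where $S$ is the sum of the machine's gradients in the batch.

By a net argument, the matrix of these gradients has squared operator norm at most $V=C(n+p+\ell)$, except with probability $e^{-4\ell}$. Since $g_i$ is independent of $S-g_i$, outside another event of that probability we have, for all $i$,
\[
|\ip S{g_i}|\le\|g_i\|^2+C\sqrt\ell\,\|S-g_i\|\le V+C\sqrt{\ell nV}\le C\sqrt\ell\,V .
\]
Fix such gradients, and write $\sigma^2=C_1\ell V/\epsilon^2$ with $C_1$ large. Under $\mathcal N(S,\sigma^2I)$, the variables $\xi_i=\ip y{g_i}/\sigma^2$ are jointly Gaussian. They satisfy $|\E\xi_i|\le\epsilon/16$ and $\mathrm{Var}(\sum_{i\in J}\xi_i)\le|J|\epsilon^2/(C_1\ell)$ for every set $J$ of records.

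Relative to this Gaussian law, \eqref{eq:local} has density proportional to $F=\prod_i\exp\{\clip_{\epsilon/4}(\xi_i)-\xi_i\}$. Gaussian tails give $\PP(F=1)\ge1-e^{-4\ell}$. For $\theta=C_1\ell/(8\epsilon)\ge1$, the $i$th factor is at most $1+e^{-\theta(\xi_i+\epsilon/4)}$. Expanding the product gives
\[
\E F\le\sum_J\exp\Big\{|J|\Big(-\frac{3\theta\epsilon}{16}+\frac{\theta^2\epsilon^2}{2C_1\ell}\Big)\Big\}\le(1+e^{-C_1\ell/64})^n\le1+e^{-4\ell}.
\]
The total variation distance between the two laws is at most $1-\PP(F=1)/\max\{1,\E F\}\le2e^{-4\ell}$.

We can therefore couple all $m$ draws so that, with high probability, their sum divided by $N'$ equals $\bar g$ plus $\mathcal N(0,m\sigma^2I/N'^2)$ noise. Truncating each coordinate at a polynomial in $Np$ and rounding it to $O(\ell)$ bits preserves privacy, and adds error at most $1/N'$ with high probability. A union bound over $\cU_t$ and \eqref{eq:stat} show that the step is $\omega$-accurate with
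\[
\omega^2=Cs\ell\Big(\frac1{N'}+\frac{m\sigma^2}{N'^2}\Big)\le C\ell^5\frac s{N\epsilon^2}\Big(1+\frac pn\Big).
\]
Apply Lemma~\ref{lem:descent}. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Clip each $g_i$ at $C\sqrt\ell$, round it as before, and upload the sums. The central machine extends $\supp(\beta_t)$ to an admissible set $J$ by repeated report-noisy-max on the absolute coordinates of the average. It adds Laplace noise to the coordinates in $J$ and normalizes the result to get $u_t$. These are at most $Cs\ell$ operations. Give each the pure privacy parameter $\epsilon_0=c\epsilon/\sqrt{s\ell\log(1/\delta)}$. By advanced composition \cite[Theorem 3.20]{dr}, the step is $(\epsilon,\delta)$-DP.

With high probability nothing is clipped, and sampling, rounding and noise together perturb each coordinate of $\nabla\cQ(\beta_t)$ by at most $x=C\sqrt{\ell/N'}+C\ell^{3/2}/(N'\epsilon_0)$. Then every admissible $J'$ satisfies
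\[
\ip{u_t}{\nabla\cQ(\beta_t)}\ge\|\nabla\cQ(\beta_t)_J\|-2x\sqrt{|J|}\ge\|\nabla\cQ(\beta_t)_{J'}\|-4x\sqrt{|J|}.
\]
Apply Lemma~\ref{lem:descent} with $\omega=Cx\sqrt{s\ell}$. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Two Auxiliary Results}

The first is the entropy form of the geometric Brascamp--Lieb inequality.

\begin{lemma}[\cite{cc,lehec}]\label{lem:bl}
Let $P_i$ be finitely many orthogonal projections of a Euclidean space, and let $c_i\ge0$ satisfy $\sum_ic_iP_i=I$. For a probability measure $\nu$, let $P_i\nu$ be its image under $P_i$. Then $\sum_ic_i\KL(P_i\nu\,\|\,P_i\gamma)\le\KL(\nu\,\|\,\gamma)$.
\end{lemma}

The second gives three densities that are nearly shifts of one another and average exactly to a Gaussian. Let $\pi_q$ put mass $q/2$ at each of $\pm1$ and mass $1-q$ at $0$.

\begin{lemma}\label{lem:deconv}
There is an absolute constant $C_0$ with the following property. Let $0<q\le1/8$ and $h>0$, and suppose $\zeta:=C_0h\sqrt\ell\le1/4$. Then there are functions $H_{-1},H_0,H_1$ that satisfy the hypotheses of Lemma~\ref{lem:lautum} for $z_1\sim\pi_q$, and such that:
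\begin{enumerate}
\item[(a)] $\E\|H_{z_1}\|_\infty^2\le2q\zeta^2$;
\item[(b)] if $G_i$ has density $(1+H_i)\phi$, then $G_i$ and $G_0+ih$ are within total variation distance $1/(2m)$ for $i=\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On sequences indexed by $\mathbb Z$, the norm $\|c\|_*=\sum_l|c_l|e^{|l|}$ is submultiplicative under convolution. The sequence $\pi_0$ is the identity for convolution, and $\|\pi_0-\pi_q\|_*=q(1+e)<1/2$. So $\pi_q$ has a convolution inverse $(c_l)$ with $\|c\|_*\le2$ and $\sum_lc_l=1$. Define the signed densities
\[
f_i(x)=\sum_lc_{l-i}\,\phi(x-lh),\qquad i\in\{-1,0,1\}.
\]
Then $f_i(x)=f_0(x-ih)$, $\int f_i=1$ and $\E f_{z_1}=\phi$.

Let $x_0=\sqrt{2\log(52m)}\le C\sqrt\ell$. For large $C_0$ we have $hx_0\le1/2$. For $|x|\le x_0$,
\[
\Big|\frac{f_i(x)}{\phi(x)}-1\Big|\le\sum_l|c_{l-i}|\,\big|e^{lhx-l^2h^2/2}-1\big|
\le\sum_l|c_{l-i}|\,(|l|hx_0+l^2h^2)\,e^{|l|/2}\le Chx_0 .
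\]
Let $H_i$ be $(f_i/\phi-1)\,\I(|x|\le x_0)$ minus its $\gamma$-mean. Then $\|H_i\|_\infty\le\zeta$ for large $C_0$, $\int H_i\,d\gamma=0$, and $\E H_{z_1}\equiv0$. The last identity gives $\|H_0\|_\infty\le q\zeta/(1-q)$, and (a) follows.

A Chernoff bound gives $\int_{|x|>x_0}\phi(x-lh)\,dx\le2e^{-x_0^2/2}e^{|l|}$. Hence
\[
\|(1+H_i)\phi-f_i\|_{L^1}\le2\int_{|x|>x_0}|f_i-\phi|\le4(2e+1)e^{-x_0^2/2}\le\frac1{2m}.
\]
Since $f_i$ is a shift of $f_0$, the two densities in (b) are within $L^1$ distance $1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\noindent\textbf{Step 1: the first two terms.} These are standard. For $0<\varrho\le1$, the Varshamov--Gilbert bound gives at least $2^{s/8}$ vectors supported on the first $s$ coordinates, with norms at most $\varrho$ and mutual distances at least $\varrho/3$. Fano's inequality yields $x\ge c\min\{1,s/N\}$.

Next suppose $x<\varrho^2/36$, so that the balls of radius $\sqrt x$ around these vectors are disjoint. For one of the vectors, say $\mu$, the ball has probability at most $2^{-s/8}$ under mean zero. Samples with means $\mu$ and $0$ can be coupled to differ in at most $5N\varrho$ records with probability at least $0.9$. By \eqref{eq:group}, $0.7\le e^{5N\varrho\epsilon}(2^{-s/8}+e^{-s})$. This fails for $\varrho=\min\{1,cs/(N\epsilon)\}$, so $x\ge c\min\{1,s^2/(N\epsilon)^2\}$.

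For the third term we may now assume $s\le N\epsilon$. Put
\[
\bar s=s/20,\qquad q=\bar s/p,\qquad n_0=\lfloor\bar s/(16m\epsilon)\rfloor\le n/2 .
\]
If $n_0=0$, then $B/p\ge m>s/(320\epsilon)$, and the third term is at most $320s/N$. So assume $n_0\ge1$. For a small constant $c_1$, define $a,h>0$ by
\begin{equation}\label{eq:a}
a^2=\min\Big\{\frac1s,\ \frac{c_1n_0}{\ell n^2}\min\Big(1,\frac{np}B\Big)\Big\},\qquad
h^2=\frac{a^2n(n-n_0)}{n_0}.
\end{equation}
Then $\zeta^2=C_0^2h^2\ell\le C_0^2c_1\min(1,np/B)$, so Lemma~\ref{lem:deconv} applies. Since $n_0\ge s/(640m\epsilon)$,
\[
a^2\bar s\ge c\,\ell^{-1}\min\Big\{1,\frac{s^2}{N\epsilon(n+B/p)}\Big\}.
\]
It therefore suffices to derive a contradiction from $x\le a^2\bar s/32$.

\medskip\noindent\textbf{Step 2: two experiments.} Draw $v,z\in\{-1,0,1\}^p$ with all coordinates i.i.d.\ from $\pi_q$. For each machine $k$, independently draw a uniform set $T_k$ of $n_0$ of its $n$ record positions. Let $u_k\in\R^n$ equal $a/h$ off $T_k$ and $-(a/h)(n-n_0)/n_0$ on $T_k$. By \eqref{eq:a}, $u_k$ is a unit vector orthogonal to $\mathbf 1$.

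Machine $k$ receives the $n\times p$ data matrix $a\mathbf 1v^\top+\Xi_k$. Given $(v,z,T_1,\dots,T_m)$, the matrices $\Xi_k$ are independent. Under $\PP$ they are standard Gaussian. Under $\QQ$, the matrix $\Xi_k$ has density
\begin{equation}\label{eq:lr}
\prod_{j=1}^p\big\{1+H_{z_j}\big((\Xi_k^\top u_k)_j\big)\big\}
\end{equation}
with respect to the standard Gaussian law. The same protocol is run in both experiments.

Round each coordinate of $\widehat\mu/a$ to $\{-1,0,1\}$ to obtain $\widehat v$, and let $E=\{\|\widehat v-v\|_0\le\bar s/8\}$. Note that $\|\widehat v-v\|_0\le4\|\widehat\mu-av\|^2/a^2$. By Markov's inequality, $\|v\|_0\le s$ with probability at least $0.95$, and in that case $\|av\|\le1$. The assumed accuracy gives
\begin{equation}\label{eq:P}
\PP(E)\ge3/4 .
\end{equation}

\noindent\textbf{Step 3: privacy makes $E$ rare under $\QQ$.} Condition on the sets $T_k$. Let $O_j$ consist of the $j$th coordinates of all records outside these sets. The triples $(v_j,z_j,O_j)$ are independent over $j$.

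On machine $k$, column $j$ equals $av_j\mathbf 1+Gu_k+\xi$. Here $G$ has density $(1+H_{z_j})\phi$, and $\xi$ is an independent standard Gaussian vector in $u_k^\perp$. Its entries off $T_k$ are $(a/h)(G+hv_j)+\xi_i$. Apply Lemma~\ref{lem:deconv}(b) on each of the $m$ machines. It shows that the laws of $O_j$ given $(v_j,z_j)=(1,0)$ and given $(v_j,z_j)=(0,1)$ are within total variation distance $1/2$. The same holds for $(-1,0)$ and $(0,-1)$. Each of these four pairs has probability $q(1-q)/2$. Hence the Bayes error $r_j=1-\max_i\QQ(v_j=i\mid O_j)$ satisfies
\[
\E r_j\ge q(1-q)/2\ge0.45q .
\]

Let $\widetilde v$ be the value of $\widehat v$ when all records in the sets $T_k$ are replaced by zero before the protocol is run. Given $O=(O_j)_{j\le p}$, the $v_j$ are independent of one another and of $\widetilde v$. Therefore
\[
\E e^{-\|\widetilde v-v\|_0}\le\E\prod_{j=1}^p\{1-(1-e^{-1})r_j\}\le e^{-qp/4}=e^{-\bar s/4}.
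\]
So $\|\widetilde v-v\|_0\le\bar s/8$ has probability at most $e^{-\bar s/8}$. Only $mn_0\le\bar s/(16\epsilon)$ records were replaced. Applying \eqref{eq:group} for each fixed $v$ and dataset, and then averaging, gives
\begin{equation}\label{eq:Q}
\QQ(E)\le e^{\bar s/16}(e^{-\bar s/8}+e^{-s})\le2e^{-\bar s/16}.
\end{equation}

Let $\Pi$ be the sequence of uploads. Let $\mathcal D$ be the divergence $\KL(\PP\|\QQ)$ between the joint laws of $v$, $z$, the sets $T_k$, the central machine's coins, and $\Pi$. These variables determine $E$. By data processing, \eqref{eq:P} and \eqref{eq:Q},
\begin{equation}\label{eq:Dlow}
\mathcal D\ge\PP(E)\log\frac1{\QQ(E)}-\log2\ge\frac{\bar s}{32}
\end{equation}
once $s_0$ is large.

\medskip\noindent\textbf{Step 4: communication bounds $\mathcal D$.} Fix $v$ and the central machine's coins. Its messages are then functions of the earlier uploads. So the probability of a given value of $\Pi$, conditional on the data, is a product of $m$ factors, with the $k$th depending on the data only through $\Xi_k$.

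It follows that, under $\PP$, the $\Xi_k$ are independent given $\Pi$. Let $\nu_k$ be the conditional law of $\Xi_k$. Under $\PP$, the transcript and the laws $\nu_k$ are independent of $(z,T_1,\dots,T_m)$. Let $\nu_k^{u_k}$ be the law of $\Xi_k^\top u_k$ under $\nu_k$. Integrating \eqref{eq:lr} gives
\[
\frac{\QQ(\Pi\mid z,T_1,\dots,T_m)}{\PP(\Pi)}=\prod_{k=1}^m\int\prod_{j=1}^p\{1+H_{z_j}(x_j)\}\,\nu_k^{u_k}(dx).
\]
Take minus the logarithm and average under $\PP$, first over $z$. Lemmas~\ref{lem:lautum} and~\ref{lem:deconv}(a) yield
\[
\mathcal D\le6q\zeta^2\sum_{k=1}^m\E\,\KL(\nu_k^{u_k}\,\|\,\gamma).
\]

By permutation symmetry, $(n-1)\,\E_{T_k}u_ku_k^\top+\mathbf 1\mathbf 1^\top/n=I_n$. Tensor this identity with $I_p$ and apply Lemma~\ref{lem:bl}, dropping the nonnegative term for $\mathbf 1\mathbf 1^\top/n$. This gives
\[
\E_{T_k}\KL(\nu_k^{u_k}\,\|\,\gamma)\le\frac{\KL(\nu_k\,\|\,\gamma)}{n-1}.
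\]
By conditional independence, $\sum_k\E\KL(\nu_k\|\gamma)$ is the mutual information between the data and $\Pi$, given $v$ and the central coins. It is at most the corresponding conditional entropy of $\Pi$. That entropy is at most $B$, because the possible transcripts form a prefix-free set. Hence
\[
\mathcal D\le\frac{6q\zeta^2B}{n-1}\le12\,C_0^2c_1\,qp=12\,C_0^2c_1\,\bar s .
\]
For small $c_1$ this contradicts \eqref{eq:Dlow}. \qed

\begin{remark}
In \cite{shen} the central machine is itself machine $1$ and reads its own records at no cost. The proof covers this variant. Include $\Xi_1$ among the variables that define $\mathcal D$, and condition on it in Step 4. By the chain rule, this adds at most $p\,\E\|H_{z_1}\|_\infty^2\le2\zeta^2\bar s$ to the upper bound, which changes only the choice of $c_1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Z_i\sim\mathcal N(\mu,I_{p-1})$, with $\|\mu\|_0\le s-1$ and $\|\mu\|\le1$. Put $M=C\sqrt\ell\ge2$ and $\theta=\mu/M$. For each record, its machine draws independent $Y_i\sim\mathcal N(0,1)$ and $Z_i'\sim\mathcal N(0,I_{p-1})$, and sets
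\[
y_i=\clip_1(Y_i/M),\qquad X_i=\big(1,\ y_iZ_i+(1-y_i^2)^{1/2}Z_i'\big).
\]
Run the regression protocol on the pairs $(X_i,Y_i)$. The transformation acts on each record separately, so it preserves output privacy and the budget.

With probability at least $0.9$, no $Y_i$ is clipped. So the pairs are within total variation distance $0.1$ of an i.i.d.\ sample from the model
\[
Y\sim\mathcal N(0,1),\qquad X=(1,\ Y\theta+\xi),
\]
where $\xi\sim\mathcal N(0,I_{p-1})$ is independent of $Y$. In this model, $Y$ given $X$ is Gaussian with variance $(1+\|\theta\|^2)^{-1}\in[4/5,1]$. Its $\tau$-quantile is linear in $X$, with a bounded intercept and slope vector $b(\theta)=\theta/(1+\|\theta\|^2)$. Thus Assumptions~\ref{a1}--\ref{a3} hold.

On the ball $\|\theta\|\le1/2$, the Jacobian of $b$ is symmetric, with eigenvalues at least $(1-\|\theta\|^2)/(1+\|\theta\|^2)^2>1/3$. Hence $\|b(\theta)-b(\theta')\|\ge\|\theta-\theta'\|/3$ on this ball. Let $\widehat\theta$ be a point of the ball for which $b(\widehat\theta)$ is closest to the slope part of $\widehat\beta$. Then $\|\widehat\theta-\theta\|\le6\|\widehat\beta-\beta^*\|$.

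If the regression protocol has risk $x$, then $\widehat\mu=M\widehat\theta$ has squared error at most $36M^2x$ with probability at least $0.8$. Theorem~\ref{thm:mean}, applied with $(s-1,p-1)$ after increasing $s_0$ by one, gives the claim. \qed

\end{document}
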